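# Optimal Oracle-Efficient Contextual Bandits with Uninformed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with uninformed feedback graphs, the learner acts before seeing which side observations each action provides. Zhang et al. (2024) reduce this problem to online regression on the losses and on the graphs. When the graphs are only partially revealed, their regret depends on the largest independence number in the whole graph class, and they leave open whether the average independence number $\bar\alpha$ of the true graphs can take its place. We show that it can. Given a loss oracle with regret $R_S$ and a graph oracle with regret $R_L$, our efficient algorithm has regret
$$O\Big(\sqrt{\bar\alpha TR_S\ln(e+T/(\bar\alpha R_S))}+\sqrt{\bar\alpha TR_L}\Big),$$
with no dependence on the number of actions. For fully revealed graphs, the second term improves to $(\bar\alpha TR_SR_L)^{1/3}$. With many actions, the first bound is optimal among black-box reductions up to a constant, and the second up to a logarithmic factor. This holds even for reductions that make polynomially many oracle calls on fabricated data.

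## 1 Introduction

We study contextual bandits in which side observations are governed by a directed graph on the $K$ actions (Mannor and Shamir, 2011). In each of $T$ rounds, the learner sees a context, picks an action, and observes the losses of its out-neighbors. The graph is *uninformed*, that is, unknown when the action is picked. Afterwards it is either *fully revealed*, or *partially revealed*, in which case only the out-neighborhood of the chosen action is seen.

Zhang et al. (2024) gave the first efficient algorithm for this problem with general function classes. It uses a squared loss oracle with regret $R_S$ to predict losses and a log loss oracle with regret $R_L$ to predict graphs. Their main theorem, for partially revealed graphs, charges every round the worst independence number $\alpha(\mathcal G)$ in the graph class $\mathcal G$. Adding the bandit graph to $\mathcal G$ therefore makes $\alpha(\mathcal G)=K$, even if every true graph is complete. They obtain the true average $\bar\alpha$ only for fully revealed graphs and leave the partially revealed case open.

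**Contributions.** We answer this question and also determine how regret should depend on each oracle. Write $L(\alpha)=\ln(e+T/(\alpha R_S))$.

| Graphs | Zhang et al. (2024) | This paper |
|---|---|---|
| Partially revealed | $\tilde O\big(\sqrt{\alpha(\mathcal G)T\max\{R_S,R_L\}}\big)$ | $O\big(\sqrt{\bar\alpha TR_SL(\bar\alpha)}+\sqrt{\bar\alpha TR_L}\big)$ |
| Fully revealed | $\tilde O\big(\sqrt{\bar\alpha T\max\{R_S,R_L\}}\big)$ | $O\big(\sqrt{\bar\alpha TR_SL(\bar\alpha)}+(\bar\alpha TR_SR_L)^{1/3}\big)$ |

Here $\tilde O$ hides logarithms of $K$ and $T$, while $O$ hides only absolute constants. The first row gains a factor of up to $\sqrt K$ and removes the $\log K$ factor. In the second row, learning the graph is free as long as $R_L\le\sqrt{\bar\alpha TR_S}$. For example, with constant $\bar\alpha$, polylogarithmic $R_S$ and $R_L=\sqrt T$, the regret falls from $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$.

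Our algorithm, SquareCB.PD, does not need to know $\bar\alpha$. It solves a covering program on the predicted graph and plays both the primal and the dual solution. The primal solution explores. The dual solution tests the prediction: if exploration looks much more expensive than it is, playing the dual forces the graph oracle to suffer loss.

Theorem 3.3 gives lower bounds for reductions that access the function classes only through the oracles. For large $K$, it matches the first row up to a constant and the second up to a factor $\ln^{2/3}(KT)$. Thus the two feedback models differ in the price of learning the graph, while the same independence number governs both.

**Related works.** Without contexts, Alon et al. (2015) showed that the independence number governs regret for strongly observable graphs. Cohen et al. (2016) studied graphs that are never fully revealed and obtained $\tilde O(\sqrt{\alpha T})$ regret for stochastic losses, using elimination and Turán's theorem. Our use of a weighted Turán inequality follows their idea. Their method samples the same problem repeatedly, which is impossible when contexts do not recur. More recently, Zhang et al. (2026) obtained first-order bounds for a fixed, known graph.

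With contexts, Zhang et al. (2023) treated informed graphs, and Wen et al. (2024) showed in a cross-learning model that contexts can make directed graphs harder. The closest work is Zhang et al. (2024). We take from it the model, the two oracles, Lemma 2.3, and the idea of doubling on an observable regret surrogate. Exploration through a covering program goes back to Mannor and Shamir (2011) and Buccapatnam et al. (2014). Harutyunyan et al. (2018) proved that the fractional domination number of a digraph is at most $2\alpha$. Up to constants, Lemma 4.2 is a version of that result for a mispredicted graph.

Our reduction belongs to the line started by Foster and Rakhlin (2020), and the use of triangular discrimination is due to Foster and Krishnamurthy (2021). Lower bounds under black-box oracle access appear, for other problems, in Hazan and Koren (2016) and Foster et al. (2024). The trade-off between safe and risky actions in our hard instances is that of apple tasting (Helmbold et al., 2000).

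## 2 Preliminary

Let $K\ge2$. We identify a graph with its adjacency matrix, write $\mathbf e_j$ for the $j$-th basis vector, and set $(s)_+=\max\{s,0\}$.

In round $t$, the environment chooses, possibly adaptively, a context $x_t$, a loss vector $\ell_t\in[0,1]^K$, and a directed graph $G_t$ on $[K]$. The graph is *strongly observable*: each node has a self-loop or an edge from every other node. The learner sees $x_t$, draws $i_t$ from a distribution $p_t$ using fresh randomness, and observes $(j,\ell_{t,j})$ for all $j$ with $G_{t,i_t,j}=1$. In the fully revealed setting it then also sees $G_t$.

**Realizability and oracle assumptions.** Let $\mathcal F$ and $\mathcal G$ be classes of $[0,1]$-valued loss and graph predictors.

**Assumption 2.1.** There are $f^\star\in\mathcal F$ and $g^\star\in\mathcal G$ such that, conditionally on the past and on $x_t$,
$$\mathbb E[G_t]=g^\star(x_t,\cdot,\cdot),\qquad \mathbb E[\ell_t\mid G_t]=f^\star(x_t,\cdot).$$

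The conditioning on $G_t$ says that observed losses are unbiased. Zhang et al. (2024) use this implicitly in the proof of their Theorem 4.1, and the construction of Cohen et al. (2016, Section 3) shows why it is needed. The regret is
$$\mathrm{Reg}_{\mathsf{CB}}=\mathbb E\Big[\sum_{t=1}^T\big(f^\star(x_t,i_t)-\min_if^\star(x_t,i)\big)\Big].$$

A *data step* for the loss oracle $\mathsf{AlgSq}$ is a context together with one label in $[0,1]$ for each action in some subset of $[K]$. A data step for the graph oracle $\mathsf{AlgLog}$ is a context together with binary labels for one row (partially revealed setting) or all rows (fully revealed setting). The loss of a step is the squared loss or the log loss, respectively, summed over its labels.

**Assumption 2.2.** The oracles output $[0,1]$-valued predictors. On every sequence of at most $T$ data steps, the total loss of $\mathsf{AlgSq}$ exceeds that of any $f\in\mathcal F$ by at most $R_S$, and the total loss of $\mathsf{AlgLog}$ exceeds that of any $g\in\mathcal G$ by at most $R_L$. The bounds $R_S,R_L\ge1$ are known.

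**Independence number.** Let $\alpha(G)$ be the size of the largest set of nodes with no edge between distinct members. Let $\alpha(g,x)$ be the infimum of $\mathbb E[\alpha(G)]$ over distributions of strongly observable graphs with mean $g(x,\cdot,\cdot)$. Set
$$\alpha_t=\alpha(g^\star,x_t),\qquad \bar\alpha=\frac1T\,\mathbb E\sum_{t=1}^T\alpha_t,\qquad \alpha(\mathcal G)=\sup_{g\in\mathcal G,\,x}\alpha(g,x).$$
We use two known inequalities, with the convention $0/0=0$.

**Lemma 2.3** (Zhang et al., 2024, Lemma 4.3). For $s,s'\ge0$, we have $s\le3s'+(s-s')^2/(s+s')$.

**Lemma 2.4.** If $M=g^\star(x_t,\cdot,\cdot)$ and $w\ge0$, then $\|w\|_1^2/\alpha_t\le\|w\|_2^2+2w^\top Mw$.

*Proof.* Let $A$ be the adjacency matrix of the undirected loopless graph underlying a graph $G$. The theorem of Motzkin and Straus (1965) states that $w^\top(I+A)w\ge\|w\|_1^2/\alpha(G)$. Use $A\le G+G^\top$, average over any distribution of graphs with mean $M$, and apply Jensen's inequality. ∎

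## 3 Algorithms and Regret Guarantees

The main subroutine, $\mathsf{Cover}(g,S,r)$, takes a matrix $g\in[0,1]^{K\times K}$, a set $S$ of actions, and a redundancy $r\ge1$. Let $H$ be the restriction of $I+g/r$ to $S\times S$. The subroutine solves the dual pair of linear programs
$$\nu=\min\big\{\|z\|_1:\ z\in[0,2]^S,\ H^\top z\ge\mathbf 1\big\}=\max_{y\ge0}\Big\{\|y\|_1-2\sum_{i\in S}\big((Hy)_i-1\big)_+\Big\}.\tag{1}$$
The primal is feasible, since $z=\mathbf 1$ works, and the equality is Lagrangian duality for the constraint $H^\top z\ge\mathbf 1$. Informally, each action must be played once or be predicted to be observed $r$ times.

Given optimal $z$ and $y$, set $y_i$ to zero wherever $(Hy)_i>2$, and rescale the result to have $\ell_1$ norm $\nu$. Call this vector $w$. The subroutine returns $z$ and $w$, extended by zeros outside $S$.

The algorithm applies $\mathsf{Cover}$ to nested sets of increasingly promising actions, called *levels*. Level $k$ has a weight $b_k$ and a redundancy $r_k$, which depend on parameters $\gamma,\lambda>0$:

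- **Case 1 (partially revealed):** $b_k=2^k/\gamma+\mathbb 1\{k=0\}/\lambda$ and $r_k=1$.
- **Case 2 (fully revealed):** $b_k=2^k/\gamma$ and $r_k=1+2^{2-k}/\lambda$.

**Algorithm 1 (SquareCB.PD).** Set $B=1$. For $t=1,\dots,T$:

1. Set $\gamma=B/R_S$ and $\lambda=B/R_L$. Receive $x_t$ and the oracles' predictions at $x_t$, a vector $f$ and a matrix $g$.
2. Let $j_1$ and $j_2$ be distinct actions with the smallest and second smallest values of $f$. Define $\Delta_j=f_j-f_{j_1}$ and $S_k=\{j:\Delta_j\le2^{-k}\}$.
3. Start from $p=0$ and $V_t=0$. For $k=0,1,\dots$, until $\|p\|_1=1$:
   - If $S_k=\{j_1\}$, put all remaining probability on $j_1$.
   - Otherwise compute $(z^k,w^k)=\mathsf{Cover}(g,S_k,r_k)$ and
$$u^k=z^k+w^k+\mathbf e_{j_1}+\mathbf e_{j_2},\qquad\beta_k=\min\Big\{b_k,\frac{1-\|p\|_1}{\|u^k\|_1}\Big\},\qquad m_k=\beta_k\|u^k\|_1.$$
   Add $\beta_ku^k$ to $p$ and add $2^{-k}m_k$ to $V_t$.
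4. Play $i_t\sim p_t:=p$. Give the observed losses to $\mathsf{AlgSq}$. Give row $i_t$ of $G_t$ (Case 1) or all of $G_t$ (Case 2) to $\mathsf{AlgLog}$.
5. If the values $V_t$ since the last restart sum to at least $16B$, double $B$ and restart both oracles.

The loop in Step 3 ends by the time $2^k\ge\gamma$. Since $V_t\le1$, we have $\gamma\le B\le T$. Each round therefore needs one call to each oracle and $O(\log T)$ linear programs with $O(K)$ variables and constraints.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, with partially revealed graphs, Algorithm 1 satisfies
$$\mathrm{Reg}_{\mathsf{CB}}=O\Big(\sqrt{\bar\alpha TR_SL(\bar\alpha)}+\sqrt{\bar\alpha TR_L}\Big).$$

When the whole graph is revealed, every wrongly predicted edge costs the graph oracle something. Covering each action many times then makes a harmful error expensive for the oracle, which gives a smaller second term.

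**Theorem 3.2.** Under Assumptions 2.1 and 2.2, with fully revealed graphs, Algorithm 1 satisfies
$$\mathrm{Reg}_{\mathsf{CB}}=O\Big(\sqrt{\bar\alpha TR_SL(\bar\alpha)}+(\bar\alpha TR_SR_L)^{1/3}\Big).$$

A *$Q$-call reduction* is a randomized learner that knows all numerical parameters but accesses $\mathcal F$ and $\mathcal G$ only through at most $Q$ oracle calls. A call submits any sequence of at most $T$ data steps, genuine or fabricated, and returns the entire predictor that the oracle outputs after that sequence. Computation is unrestricted. Algorithm 1 and the algorithm of Zhang et al. (2024) are $2T$-call reductions.

**Theorem 3.3.** There are absolute constants $c,C>0$ for which the following holds. Let $K\ge\alpha\ge4$ be integers, let $\Lambda=\ln(KT)$, and suppose
$$T\ge\alpha R_S,\qquad R_S\ge C\Lambda^2\ln(QT),\qquad R_L\ge C\ln(QKT).$$
For every $Q$-call reduction there is an instance satisfying Assumptions 2.1 and 2.2, with $\alpha(\mathcal G)\le\alpha$ and oracle outputs in $\mathrm{conv}(\mathcal F)$ and $\mathrm{conv}(\mathcal G)$, on which
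$$\mathrm{Reg}_{\mathsf{CB}}\ge c\sqrt{TR_S\min\{K,\alpha L(\alpha)\}}+c\min\Big\{T,\sqrt{KTR_S/\Lambda},\,\Gamma\Big\}.$$
Here $\Gamma=\sqrt{\alpha TR_L}$ for partially revealed graphs, and $\Gamma=(\alpha TR_SR_L/\Lambda^2)^{1/3}$ for fully revealed graphs.

If $K\ge T$, the entries $K$ and $\sqrt{KTR_S/\Lambda}$ can be deleted from the minima. Theorem 3.1, capped at the trivial bound $T$, is then tight up to a constant, and Theorem 3.2 is tight up to $\Lambda^{2/3}$. The two entries are needed for small $K$, because SquareCB has regret $O(\sqrt{KTR_S})$ whenever all self-loops are present (Foster and Rakhlin, 2020).

For $K$ and $Q$ polynomial in $T$, the lower limits on $R_S$ and $R_L$ are only of order $\ln^3T$ and $\ln T$. The theorem makes no claim about learners that can enumerate the classes.

## 4 Analysis

Fix a round and drop the index $t$. Write $v=f^\star(x_t,\cdot)$, $M=g^\star(x_t,\cdot,\cdot)$ and $\alpha=\alpha_t$. For a vector $u\ge0$, define
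$$W_j(u)=\sum_iu_iM_{ij},\qquad D_{ij}=\frac{(M_{ij}-g_{ij})^2}{M_{ij}+g_{ij}},\qquad D(u)=\sum_{i,j}u_iD_{ij}.$$
The regret of the round and the errors of the two oracles are
$$\mathrm{reg}=\langle p,v\rangle-\min_iv_i,\qquad \mathrm{Sq}=\sum_jW_j(p)(v_j-f_j)^2,\qquad \mathrm{Err}=\begin{cases}D(p)&\text{in Case 1},\\ D(\mathbf 1)&\text{in Case 2}.\end{cases}$$
Let $\phi(s)=\sum_{k\ge0}\min\{2^{-k},s\}$. The following result, proved in Appendix A, reduces both upper bounds to one-round inequalities.

**Theorem 4.1.** Suppose that, for a fixed function $\psi\ge0$, every round satisfies
$$\mathrm{reg}\le2V+64\gamma\,\mathrm{Sq}+2\lambda\,\mathrm{Err},\tag{2}$$
$$V\le\phi(28\alpha/\gamma)+\alpha\psi(B)+2\lambda\,\mathrm{Err}.\tag{3}$$
Let $B^\star\ge\sqrt{\bar\alpha TR_SL(\bar\alpha)}$ satisfy $\bar\alpha T\psi(xB^\star)\le224B^\star/x$ for all $x\ge1$. Then $\mathrm{Reg}_{\mathsf{CB}}=O(B^\star)$.

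### 4.1 Analysis for Partially Revealed Graphs

The next two lemmas hold in both cases. The key point is (5), which compares the predicted cost $\nu$ with the true independence number. Its error term weights the rows by $w$, and the algorithm plays $w$. The corresponding comparison in Zhang et al. (2024, Lemma 4.5) involves all rows, which is why it needs fully revealed graphs.

**Lemma 4.2.** Let $j_1,j_2\in S$, let $(z,w)=\mathsf{Cover}(g,S,r)$, and let $u=z+w+\mathbf e_{j_1}+\mathbf e_{j_2}$. Then $w$ is well defined, its entries lie in $[0,2]$, and
$$4W_j(u)+D(z)/r\ge1\quad\text{for all }j\in S,\tag{4}$$
$$\nu^2\le12r\alpha\nu+4\alpha D(w).\tag{5}$$

*Proof.* Strong observability gives $M_{ij}\ge1-M_{jj}$ for $i\ne j$. Since $u$ has at least unit mass on two different actions,
$$W_j(u)\ge M_{jj}u_j+(1-M_{jj})\sum_{i\ne j}u_i\ge\min\{z_j,1\}.$$
Feasibility of $z$ and Lemma 2.3 now give
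$$1\le\min\{z_j,1\}+\frac1r\sum_iz_ig_{ij}\le W_j(u)+\frac{3W_j(u)+D(z)}r,$$
which implies (4).

A deleted coordinate of $y$ satisfies $y_i\le(Hy)_i\le2((Hy)_i-1)$. By (1), the remaining coordinates sum to at least $\nu>0$. So $w$ is well defined and $w\le y$. On the support of $w$ we have $w_i\le(Hw)_i\le2$, and hence $w^\top Hw\le2\nu$. By Lemmas 2.4 and 2.3,
$$\frac{\nu^2}\alpha\le\|w\|_2^2+6w^\top gw+2\sum_{i,j}w_iw_jD_{ij}\le6r\,w^\top Hw+4D(w).$$
This gives (5). ∎

Let $\kappa$ be the last level visited in Step 3. Every level $k<\kappa$ has $|S_k|\ge2$ and $\beta_k=b_k$, so $p\ge b_ku^k$.

**Lemma 4.3.** We have $\mathrm{reg}\le2V+2\delta$, where either $\delta=0$, or there are $k<\kappa$ and $j\in S_k$ such that $\delta=|v_j-f_j|$ and $2^{-k}/4<\delta\le2^{-k}$.

*Proof.* If $\kappa=0$, then $V=1$ and we take $\delta=0$. Otherwise set $c_j=\max\{\Delta_j,2^{-\kappa}\}$. Let $\delta$ be the largest value of $|v_j-f_j|$ among actions with $|v_j-f_j|>c_j/2$, or zero if there are none. For an optimal action $i^\star$ and any $i$,
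$$v_i-v_{i^\star}\le\Delta_i+c_i/2+(c_{i^\star}/2-\Delta_{i^\star})+2\delta.$$
If $i\in S_k$ with $k\le\kappa$, then $\Delta_i,c_i\le2^{-k}$ and the term in parentheses is at most $2^{-k}/2$. Thus $v_i-v_{i^\star}\le2\cdot2^{-k}+2\delta$.

A singleton level $S_\kappa=\{j_1\}$ adds nothing to $V$, so we treat it separately. There either $i^\star=j_1$, or $c_{j_1}\le c_{i^\star}=\Delta_{i^\star}$. In both cases $v_{j_1}-v_{i^\star}\le2\delta$. Averaging over the levels gives $\mathrm{reg}\le2V+2\delta$.

Suppose $\delta>0$ is attained at $j$. Take the largest $k\ge0$ with $2^{-k}\ge\min\{1,2\delta\}$. Then $2^{-k}/4<\delta\le2^{-k}$, and $\Delta_j\le\min\{1,2\delta\}$ gives $j\in S_k$. Finally, either $k=0<\kappa$, or $2^{-k}\ge2\delta>c_j\ge2^{-\kappa}$. ∎

**Lemma 4.4.** In Case 1, inequalities (2) and (3) hold with $\psi(B)=28/\lambda=28R_L/B$.

*Proof.* For (2), we may assume $\delta>0$ in Lemma 4.3. Applying (4) at levels $0$ and $k$ gives
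$$4W_j(p)+D(p)\ge\max\{1/\lambda,\,2^k/\gamma\}.$$
Therefore
$$\delta\le4\gamma2^{-k}\delta\,W_j(p)+\lambda\delta D(p)\le16\gamma\,\mathrm{Sq}+\lambda\,\mathrm{Err},$$
and (2) follows.

For (3), consider a level with $|S_k|\ge2$ and program value $\nu$, and let $d_k=D(\beta_ku^k)$. Multiplying (5) by $\beta_k^2$ gives
$$(\beta_k\nu)^2\le12\alpha\beta_k(\beta_k\nu)+4\alpha\beta_kd_k.$$
Hence $\beta_k\nu\le12\alpha\beta_k+2\sqrt{\alpha\beta_kd_k}\le13\alpha\beta_k+d_k$. Since $m_k=\beta_k(2\nu+2)\le1$ and $\alpha\ge1$,
$$m_k\le\min\{1,28\alpha b_k\}+2d_k.$$
Sum with weights $2^{-k}$ and use $\sum_kd_k\le D(p)$ to get
$$V\le\phi(28\alpha/\gamma)+28\alpha/\lambda+2D(p).$$
This proves (3) when $\lambda\ge1$. When $\lambda<1$, it follows from $V\le1$. ∎

*Proof of Theorem 3.1.* Apply Theorem 4.1 and Lemma 4.4 with $B^\star=\sqrt{\bar\alpha TR_SL(\bar\alpha)}+\sqrt{\bar\alpha TR_L}$, for which $\bar\alpha T\psi(xB^\star)\le28B^\star/x$. ∎

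### 4.2 Analysis for Fully Revealed Graphs

The cap $z_i\le2$ prevents a cover from relying on a few edges. As a result, level $k$ tolerates a total graph error of order $r_k$.

**Lemma 4.5.** In Case 2, inequalities (2) and (3) hold with $\psi(B)=224/(\gamma\lambda)=224R_SR_L/B^2$.

*Proof.* Call level $k$ *reliable* if $\mathrm{Err}\le r_k/4$. An unreliable level has $2^{-k}\le\lambda\,\mathrm{Err}$. At a reliable level, $D(z^k)$ and $D(w^k)$ are at most $2\,\mathrm{Err}\le r_k/2$.

For (2), assume $\delta>0$ and take $j$ and $k$ from Lemma 4.3. If level $k$ is unreliable, then $\delta\le2^{-k}\le\lambda\,\mathrm{Err}$. If it is reliable, (4) gives $W_j(p)\ge2^k/(8\gamma)$, so
$$\delta\le8\gamma2^{-k}\delta\,W_j(p)\le32\gamma\,\mathrm{Sq}.$$

For (3), the unreliable levels contribute at most $\lambda\,\mathrm{Err}$ to $V$, because $\sum_km_k\le1$. At a reliable level, (5) gives $\nu^2\le12r_k\alpha\nu+2r_k\alpha$, so $\nu\le13r_k\alpha$ and $m_k\le\min\{1,28r_k\alpha b_k\}$. Consequently
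$$2^{-k}m_k\le\min\Big\{2^{-k},\frac{28\alpha}\gamma\Big\}+\frac{112\alpha\,2^{-k}}{\gamma\lambda}.$$
Summing over $k$ proves (3). ∎

*Proof of Theorem 3.2.* Apply Theorem 4.1 and Lemma 4.5 with $B^\star=\sqrt{\bar\alpha TR_SL(\bar\alpha)}+(\bar\alpha TR_SR_L)^{1/3}$, for which $\bar\alpha T\psi(xB^\star)\le224B^\star/x^2$. ∎

### 4.3 Analysis for the Lower Bound

The proof of Theorem 3.3 is in Appendix B. It uses oracles that ignore the true predictor until some submitted data set favors it over every member of a fixed public class. We show that a learner with small regret cannot find such a data set.

The first term comes from a known graph in which worse actions reveal better ones, so that each of about $L(\alpha)$ gap scales must be explored separately. The second comes from an instance in which an action occasionally loses almost all of its incoming edges. Its mean loss then moves up or down with equal probability. Because of this random sign, even a learner that notices the missing edges cannot fabricate useful labels for the loss oracle.

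## A Omitted Details in Section 4

*Proof of Theorem 4.1.* Let epoch $s\ge0$ be the set $I_s$ of rounds with $B=2^s$. Let $\pi_s=\Pr(I_s\ne\emptyset)$ and $y_s=2^s\pi_s$. Only finitely many $y_s$ are nonzero.

By Assumption 2.1, the conditional mean of the excess loss of $\mathsf{AlgSq}$ over $f^\star$ in round $t$ is $\mathrm{Sq}_t$. The mean excess log loss on entry $(i,j)$ is the Bernoulli divergence
$$\mathrm{kl}(M_{ij}\,\|\,g_{ij})\ge\big(\sqrt{M_{ij}}-\sqrt{g_{ij}}\big)^2\ge D_{ij}/2.$$
The event $\{t\in I_s\}$ is determined before round $t$, and the oracles restart in each epoch. Assumption 2.2 therefore gives
$$\mathbb E\sum_{t\in I_s}\mathrm{Sq}_t\le\pi_sR_S,\qquad\mathbb E\sum_{t\in I_s}\mathrm{Err}_t\le2\pi_sR_L.$$
Also $\sum_{t\in I_s}V_t\le16\cdot2^s+1$. So (2) implies $\mathrm{Reg}_{\mathsf{CB}}\le102\sum_sy_s$.

The function $\phi$ is nonnegative, nondecreasing and concave. By (3) and Jensen's inequality,
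$$\mathbb E\sum_{t\in I_s}V_t\le h_s+4y_s,\qquad\text{where }h_s=T\phi(28\bar\alpha R_S/2^s)+\bar\alpha T\psi(2^s).$$
Epoch $s+1$ begins only if $\sum_{t\in I_s}V_t\ge16\cdot2^s$, so Markov's inequality gives $y_{s+1}\le h_s/8+y_s/2$. Let $s^\star$ be the least $s$ with $2^s\ge B^\star$. Summing this recursion over $s\ge s^\star$, and using $y_s\le2^s$ for $s\le s^\star$, we obtain
$$\sum_sy_s\le6B^\star+\frac14\sum_{s\ge s^\star}h_s.$$

It remains to bound $h_s$. Splitting the series for $\phi$ at $k=\log_2(1/\sigma)$ shows that $\phi(\sigma)\le\sigma\big(3+(\log_2(1/\sigma))_+\big)$. Put $L=L(\bar\alpha)$ and $B_1=\sqrt{\bar\alpha TR_SL}\le B^\star$, and note that $B_1/(\bar\alpha R_S)\le e^L$. If $2^s=xB^\star$ with $x\ge1$, then
$$h_s\le T\phi\Big(\frac{28\bar\alpha R_S}{xB_1}\Big)+\frac{224B^\star}x\le\frac{28B_1}{xL}\,(3+\log_2x+2L)+\frac{224B^\star}x.$$
Since $L\ge1$ and $x$ doubles with $s$, we get $\sum_{s\ge s^\star}h_s=O(B^\star)$. ∎

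## B Omitted Details in Section 4.3

The contexts are $x_t=t$. Below, $c_1,\dots,c_4$ are small absolute constants, chosen in this order, and $C$ is then chosen large enough.

### B.1 Dormant Oracles

Let $\mathcal P$ be a finite family of predictors. Entries on which all members agree contribute equally to the loss of every predictor in $\mathrm{conv}(\mathcal P)$, so we omit them. Call $\mathcal P$ *$(\eta,\omega)$-regular* if both of the following hold on every data step:

- the losses of any two members differ by at most $\omega$;
- every distribution on $\mathcal P$, with mean $\bar h$, satisfies $\mathbb E_h\exp\big(-\eta(\mathrm{loss}(h)-\mathrm{loss}(\bar h))\big)\le1$.

By the usual potential argument, the second condition implies that exponential weights on $N$ members has regret at most $(\ln N)/\eta$.

Given $\mathcal P_0\subseteq\mathcal P$ and $h^\star\in\mathcal P$, the *dormant oracle* for the class $\mathcal P_0\cup\{h^\star\}$ runs exponential weights on $\mathcal P_0$. It *wakes* after the first step at which $h^\star$ has strictly smaller cumulative loss than every member of $\mathcal P_0$. It then starts a new run of exponential weights on the whole class.

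Through the waking step, the best member of $\mathcal P_0$ trails $h^\star$ by at most $\omega$. So on every data sequence, the oracle's regret is at most
$$\frac2\eta\ln(|\mathcal P_0|+1)+\omega.\tag{6}$$

**Lemma B.1.** For any distribution $\mu$ on $\mathcal P$ and any $I_0\ge0$, there is $\mathcal P_0\subseteq\mathcal P$ with $\ln(|\mathcal P_0|+1)=O(I_0+\ln(QKT))$ and the following property. Suppose $h^\star\sim\mu$, and a random variable $Y$ with mutual information $I(h^\star;Y)\le I_0$ determines $Q$ calls. Then these calls wake the oracle with probability at most $1/8$.

*Proof.* Cumulative loss is an affine function of at most $2TK^2$ features of the predictor $h$. These are the entries of $h$ and $h^2$ for squared loss, and of $\ln h$ and $\ln(1-h)$ for log loss. Its strict sublevel sets, over all data sequences, thus have VC dimension $d\le2TK^2+1$.

The $\varepsilon$-net theorem (Haussler and Welzl, 1987) gives a set $\mathcal P_0$ of size $O((d/\delta)\ln(d/\delta))$ that meets every such set of $\mu$-measure above $\delta$. Take $\delta=e^{-8(I_0+1)}/(QT)$.

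On a fixed sequence, the predictors that beat all of $\mathcal P_0$ form a sublevel set missing $\mathcal P_0$, so they have measure at most $\delta$. The calls have at most $QT$ prefixes. If $h^\star$ and $Y$ were independent, the waking probability would therefore be at most $QT\delta$. By data processing, the actual probability $q$ satisfies $I_0\ge q\ln\frac1{QT\delta}-\ln2$, so $q\le1/8$. ∎

**Lemma B.2.** If, at each context, every member of a family of loss predictors differs from a fixed vector in at most one action, then the family is $(1/20,2)$-regular.

*Proof.* Two members differ in at most two actions, which gives $\omega=2$. Restrict all vectors to the labeled actions, and let $\ell$ be the labels. Draw $h$ and $h'$ independently, and put $d=h-\bar h$. The excess loss is $Z=\|d\|_2^2+X$, where $X=2\langle d,\bar h-\ell\rangle$ has mean zero and
$$\mathbb EX^2\le2\,\mathbb E\|h-h'\|_1^2\le4\,\mathbb E\|h-h'\|_2^2=8\,\mathbb E\|d\|_2^2.$$
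Since $\|d\|_2^2\le\|d\|_1\le2$, we have $|Z|\le6$ and $\mathbb EZ^2\le20\,\mathbb EZ$. Thus $\mathbb Ee^{-Z/20}\le1-\mathbb EZ/20+\mathbb EZ^2/400\le1$. ∎

### B.2 From Dormant Oracles to Regret

Each instance draws i.i.d. parameters $\theta=(\theta_1,\dots,\theta_T)$. Given $\theta$, the rounds are independent, and $\theta_t$ determines the law of $(\ell_t,G_t)$. Let $f_\theta$ and $g_\theta$ be the mean losses and mean graphs. The two classes consist of public sets, chosen independently of $\theta$, together with $f_\theta$ and $g_\theta$. The oracles are the corresponding dormant oracles.

Let $\rho(i)$ be the one-round regret of action $i$, averaged over $\theta_t$. Put $\varepsilon=\min_i\rho(i)$ and, in this appendix, $B=\varepsilon T$.

The *dormant run* is the interaction in which the oracles never wake. We stop it at the first time $\tau$ with $\sum_{t\le\tau}\rho(i_t)\ge B$. Then $\tau\le T$, and this sum is at most $B+1$. Let $Y$ be the transcript, including the learner's randomness. In this run, $\theta_t$ is independent of everything up to and including the choice of $i_t$.

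Each instance also has a null value of $\theta_t$. Suppose that for each action $i$, the KL divergence of the round's observation from its null law, averaged over $\theta_t$, is at most $\chi\rho(i)$. Comparing $Y$ with the all-null transcript by the chain rule gives, for $B\ge1$,
$$I(\theta;Y)\le\chi(B+1)\le2\chi B.\tag{7}$$

**Lemma B.3.** Suppose $B\ge40$ and the calls of the dormant run would wake an oracle with probability at most $3/8$. Then $\mathrm{Reg}_{\mathsf{CB}}\ge B/4$ for some $\theta$.

*Proof.* In the dormant run, the one-round regrets lie in $[0,1]$ and have conditional means $\rho(i_t)$. Their sum up to $\tau$ thus differs from $\sum_{t\le\tau}\rho(i_t)$ by a martingale of variance at most $B+1$. By Chebyshev's inequality, the sum is below $B/2$ with probability at most $4(B+1)/B^2\le1/8$.

The real and dormant runs coincide until an oracle wakes. So the real run has regret at least $B/2$ with probability at least $1/2$, and the claim follows by averaging over $\theta$. ∎

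### B.3 The First Term

Set
$$a=\alpha-1,\qquad d=\min\Big\{\Big\lfloor\frac{K-1}a\Big\rfloor,\ 1+\Big\lfloor\frac12\log_2\frac T{aR_S}\Big\rfloor\Big\},\qquad\beta=c_1\sqrt{\frac{R_S}{adT}}.$$
There are actions $(q,l)\in[a]\times[d]$, and $(q,l)$ observes $(q,l')$ exactly when $l'\ge l$. All other actions are *safe* and form a separate clique with self-loops. This graph is fixed, has independence number $\alpha$, and is the only member of $\mathcal G$.

Let $\Delta_l=2^{-l-1}$. The parameter $\theta_t$ equals $(q,l)$ with probability $\beta/\Delta_l$, and is null otherwise. The non-null probabilities sum to at most $a\beta2^{d+2}\le8c_1\le1/2$. Losses are independent Bernoulli variables. Safe actions have mean $1/2$. Action $(q,l)$ has mean $1/2-\Delta_l$ if $\theta_t=(q,l)$, and $1/2+\Delta_l$ otherwise.

A safe action has $\rho=adβ$, and
$$\rho(q,l)=ad\beta+\Delta_l-2\beta\ge\max\{ad\beta,\Delta_l\}.$$
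Hence $\varepsilon=ad\beta$ and $B=c_1\sqrt{adTR_S}\ge40$.

For $\Delta\le1/4$ we have $\mathrm{kl}(\frac12-\Delta\,\|\,\frac12+\Delta)\le22\Delta^2$. So the average divergence when playing $(q,l)$ is at most $\sum_{l'\ge l}22\beta\Delta_{l'}\le44\beta\rho(q,l)$, and it is zero for a safe action. By (7), $I(\theta;Y)\le88c_1^2R_S$.

Choose the public loss class by Lemma B.1. By (6) and Lemma B.2, the oracle's regret is $O(c_1^2R_S+\ln(QKT))$, which is at most $R_S$. Since $ad=\Omega(\min\{K,\alpha L(\alpha)\})$, Lemma B.3 gives
$$\mathrm{Reg}_{\mathsf{CB}}=\Omega\Big(\sqrt{TR_S\min\{K,\alpha L(\alpha)\}}\Big).\tag{8}$$

### B.4 The Second Term

**The instance.** Now let $a=\lfloor\alpha/2\rfloor-1\ge\alpha/5$. Fix $B\in[40,T/16]$ and an integer $m\ge1$ with $n:=am\le K-1$, and let $\varepsilon=B/T$. There are $a$ groups of $m$ *risky* actions, and the other actions are safe.

Let $\theta_t=(J_t,\xi_t)$. With probability $16\varepsilon$, $J_t$ is a uniformly random risky action, and otherwise it is null. The sign $\xi_t$ is independent and uniform. Losses are independent Bernoulli variables with mean $3/8$ for safe actions, $1/2+\xi_t/4$ for $J_t$, and $1/2$ for the other risky actions. Thus $\rho=\varepsilon$ for safe actions and $\rho=\varepsilon+1/8$ for risky ones.

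Given $\theta_t$, the graph is drawn independently of the losses, with exactly the following edges:

- All self-loops are present, and the safe actions form a clique.
- Each risky action tosses a fair coin, and members of the same group observe each other when their coins agree.
- As the one exception, each edge into $J_t$ from another member of its group is instead present independently with probability $1/K$.

Every realization has independence number at most $2a+2\le\alpha$. The mean $g_\theta$ depends only on $J=(J_t)_t$.

**The loss oracle.** Let $f_0$ be the all-null predictor. The public class consists of all $f_{\theta'}$ with at most $k=\lfloor c_2R_S/\Lambda\rfloor$ non-null contexts. It has at most $(2KT)^k$ members, so by (6) and Lemma B.2 the oracle's regret is at most $R_S$. We claim that it wakes with probability at most $1/4$, provided that
$$B^2\le c_3\,nTR_S/\Lambda.\tag{9}$$

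Let $\mathcal O$ be the set of rounds $t\le\tau$ in which the loss of $J_t$ is observed. A risky action observes it with probability at most $16\varepsilon(1/n+1/K)\le256\varepsilon\rho(i)/n$, and a safe action never does. Hence $\mathbb E|\mathcal O|\le512B^2/(nT)\le k/16$, and $|\mathcal O|\le k/2$ with probability at least $7/8$.

Condition on $Y$, $J$ and $(\xi_t)_{t\in\mathcal O}$. The remaining signs are still independent and uniform, since the likelihood of $Y$ does not involve them. Fix a prefix of a call, and let $N_t\le T$ be its number of labels for action $J_t$ at context $t$. On this prefix,
$$\mathrm{loss}(f_\theta)-\mathrm{loss}(f_0)=\sum_tZ_t,\qquad Z_t=N_t/16+\xi_tU_t,$$
where $U_t$ is fixed by the conditioning and $|U_t|\le N_t/4$.

Sort the contexts $t\notin\mathcal O$ with $N_t\ge1$ into at most $1+\log_2T$ buckets according to $\lfloor\log_2N_t\rfloor$. By Hoeffding's inequality, a bucket of size $s$ has $\sum Z_t<0$ with probability at most $e^{-s/128}$. Let $s_0=\lceil128\ln(8QT(1+\log_2T))\rceil$. With probability at least $7/8$, in every prefix of every call, all buckets of size at least $s_0$ have nonnegative sum.

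On both events, consider for each prefix the predictor that equals $f_\theta$ on $\mathcal O$ and on the smaller buckets, and $f_0$ elsewhere. Its loss is at most that of $f_\theta$. It has at most $k/2+s_0(1+\log_2T)$ non-null contexts, which is at most $k$ because $R_S\ge C\Lambda^2\ln(QT)$. It therefore belongs to the public class, and the oracle does not wake. This proves the claim.

**The graph oracle.** We first check regularity. Consider a *slice*, meaning a set of rows with at most one row from each group. For a varying entry in column $j$ of the slice, let $\sigma_j=1$ if its label is $0$, and $\sigma_j=-1$ otherwise. Let $\sigma_j=0$ if column $j$ has no such entry or $j$ is null. Put $\zeta=1-2/K$.

Relative to the all-null predictor, a member with $J_t=j$ has likelihood $1+\zeta\sigma_j$. Take a distribution over members under which $J_t=j$ has probability $\pi_j$, and let $\pi_\pm$ be the probability that $\sigma_{J_t}=\pm1$. The mean predictor has relative likelihood
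$$\prod_j(1+\zeta\pi_j\sigma_j)\ge(1+\zeta\pi_+)(1-\zeta\pi_-)\ge\Big(\mathbb E\sqrt{1+\zeta\sigma_{J_t}}\Big)^2.$$
The last step is Cauchy–Schwarz, applied to $1+\zeta\sigma=(1+\zeta\mathbb 1\{\sigma=1\})(1-\zeta\mathbb 1\{\sigma=-1\})$.

So the family $\{g_\theta\}$ is $(1/2,\ln K)$-regular for single rows. The varying entries of a whole matrix split into $m$ slices, so by Hölder's inequality the family is $(1/(2m),m\ln K)$-regular for whole matrices. We choose the public graph class by Lemma B.1, using the following information bounds.

*Partially revealed graphs.* The observation differs in law from the null only when $J_t$ lies in the group of the played action, which has probability $16\varepsilon/a$. The other varying entries of the row remain independent fair coins, so the divergence is then at most $\ln2+\mathrm{kl}(\frac14\|\frac12)\le1$. Thus (7) holds with $\chi=128\varepsilon/a$, and $I(g_\theta;Y)\le256B^2/(aT)$. By (6), the oracle's regret is at most $R_L$ if
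$$B^2\le c_3\,aTR_L.\tag{10}$$

*Fully revealed graphs.* Here $I(g_\theta;Y)$ is at most the entropy of $J$, which is at most $16B\ln\frac{en}{16\varepsilon}\le16B\Lambda$. By (6), the oracle's regret is at most $R_L$ if
$$m\big(B\Lambda+\ln(QKT)\big)\le c_3R_L.\tag{11}$$

Under (9) and the relevant one of (10) and (11), the total waking probability is at most $1/4+1/8$. Lemma B.3 then gives $\mathrm{Reg}_{\mathsf{CB}}\ge B/4$.

*Proof of Theorem 3.3.* Let $B_0=\min\{T,\sqrt{KTR_S/\Lambda},\Gamma\}$. If $B_0\le\sqrt{\alpha TR_S}$, then (8) already proves the theorem. Otherwise take $B=c_4B_0\le T/16$, so that $B\ge c_4R_S\ge\max\{40,\ln(QKT)\}$.

For partially revealed graphs, take $m=\lfloor(K-1)/a\rfloor$. Then $n\ge K/4$, and (9) and (10) hold for small $c_4$.

For fully revealed graphs, take $m=\lfloor B_0^2\Lambda/(\alpha TR_S)\rfloor$. Then $1\le m\le K/\alpha$, and
$$\frac{B_0^2\Lambda}{10TR_S}\le n\le\frac K2,\qquad mB_0\Lambda\le\frac{B_0^3\Lambda^2}{\alpha TR_S}\le R_L.$$
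So (9) and (11) hold for small $c_4$.

In both settings, some instance has regret at least $c_4B_0/4$. Taking the worse of this instance and the one in (8) completes the proof. ∎
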